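# d-separation given the infinite past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditions are identified under which d-separation in the full time graph of a structural time series model implies conditional independence for arbitrary, possibly infinite, sets of nodes. The implication is proved for every ergodic model whose mechanisms have densities, with no assumption of positivity, continuity, moments, or mixing rates. It is also proved for time-varying finite-state models with a unique solution, for stable vector autoregressions with arbitrary independent noise of bounded variance, and for contractive models with noisy conditioning variables. When densities exist but ergodicity fails, every violation by a stationary solution is shown to be a selection effect located at time minus infinity. Without densities the implication is false, even for a model that forgets its initial state after two steps. The proofs rest on a convergence theorem for conditionally independent couplings and apply in cases where the associated nonlinear filter is unstable.

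**Key words:** causal inference, time series, dynamic Bayesian network, global Markov property, d-separation, secret key agreement.

## 1 Introduction

A causal graph is useful because independence statements can be read from it. If two sets of nodes $A$ and $B$ are d-separated by a third set $C$, then the variables $X_A$ and $X_B$ are conditionally independent given $X_C$. This **global Markov property** underlies constraint-based causal discovery, covariate adjustment, and instrumental variable methods. For finite directed acyclic graphs it is a classical theorem [15, 22], which can be proved by adding the nodes one at a time in causal order. A stationary time series has no first node from which to start that induction.

More precisely, consider a **structural time series model**
$$
X_t^i=f_t^i\big(X_{\mathrm{pa}(t,i)},\xi_t^i\big),\qquad t\in\mathbb Z,\quad i=1,\dots,n, \tag{1}
$$
with independent noise variables $\xi_t^i$. Its **full time graph** has one node for each pair $(t,i)$. Gerhardus et al. [8] name the problem of determining when the Markov property holds on this graph. Thams et al. [19, Theorem 1] proved it for stable vector autoregressions and finite sets $A,B,C$. Their theorem was extended to a broad class of stochastic difference equations by Hochsprung, Runge, and Gerhardus [10], and to VARMA processes by González-Pérez [9]. To our knowledge, no result on full time graphs covers general infinite conditioning sets. Yet Granger causality, adjustment for the observed past, and independence between entire processes all condition on infinitely many variables.

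The infinite case is not a limit of the finite one, since no finite part of a separating set need separate. Conditioning in addition on the whole past $\mathcal F_r$ up to some node $r$ restores the classical proof, so one would like to know that
$$
\bigcap_r\big(\sigma(X_C)\vee\mathcal F_r\big)=\sigma(X_C)\quad\text{up to null sets.} \tag{2}
$$
Conditions of this kind go back to Chamberlain [3]. Eichler [7] uses (2), together with positive densities, to obtain Markov properties for graphs with one node per component, and notes the lack of known sufficient conditions for it in nonlinear autoregressions. In filtering theory, (2) is related to filter stability. It holds for ergodic chains under a positivity assumption [20] and is false in general [12, 21]. It already fails when $X_C$ consists of the differences modulo two of successive fair coin tosses. Other Markov properties at the level of components appear in [2, 17].

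Our main result (Theorem 3.4) establishes the global Markov property for all sets of nodes without appeal to (2). Its first case requires only that the mechanisms have densities and that the model converges to its stationary law from every initial state. Neither requirement can be dropped. Without the second, violations occur, and Theorem 3.5 describes their form. Without the first, the property can fail even though the solution is unique and is a function of the last two noise vectors (Theorem 3.6).

The proof converts uniqueness of solutions into conditional independence. A d-separation divides the relevant nodes into two sides that interact only through $C$. We make the two sides conditionally independent up to a node $s$ and let the model run from there. We then show that the resulting laws converge in total variation as $s\to-\infty$. The limit solves the same model and has the desired independence, so it only remains to identify it with the given solution. Conditionally independent couplings are familiar from the Yamada–Watanabe theorem [24]. The view of $X_C$ as a public discussion between two parties comes from secret key agreement [1, 16].

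Section 2 fixes the framework. Section 3 states the results. Section 4 proves the main theorem by way of an abstract convergence result (Theorem 4.4), and Section 5 concludes. The appendices contain the remaining proofs and the counterexamples.

## 2 Preliminaries

Section 2.1 defines models and their solutions. Section 2.2 translates d-separation into the form used in the proofs.

### 2.1 Models and solutions

Fix Polish spaces $\mathcal X^1,\dots,\mathcal X^n$ and a maximal lag $\tau\ge1$. We identify the node $(t,i)$ with the integer $v=nt+i$ and write $X_v=X_t^i$ and $\mathcal X_v=\mathcal X^i$. The letter $t$ always denotes time, while $r,s,u,v$ denote nodes. For $S\subseteq\mathbb Z$, put $X_S=(X_v)_{v\in S}$, $\mathcal X_S=\prod_{v\in S}\mathcal X_v$, and $S_{\le s}=S\cap(-\infty,s]$.

A **model** assigns to each node $v$ a set $\mathrm{pa}(v)$ of smaller nodes, at most $\tau$ time steps earlier, and a probability kernel $k_v(\cdot\mid x_{\mathrm{pa}(v)})$ on $\mathcal X_v$. Instantaneous effects are allowed. With $m=n(\tau+1)$, we have $\mathrm{pa}(v)\subseteq[v-m,v-1]$. In (1), $k_v(\cdot\mid x)$ is the law of $f_v(x,\xi_v)$. The model is **homogeneous** if parents and kernels are invariant under time shifts. The **family** of $v$ is $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. A set is **ancestral** if it contains the parents of all its elements.

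**Definition 2.1.** Let $N$ be ancestral. A probability measure $\mu$ on $\mathcal X_N$ is a **solution on $N$** if, for each $v\in N$, the conditional law of $X_v$ given $X_{N_{\le v-1}}$ is $k_v(\cdot\mid X_{\mathrm{pa}(v)})$. If this is required only for $v>s$, we say that $\mu$ **follows the model after $s$**. A solution on $\mathbb Z$ is simply called a **solution**.

A solution is thus a law under which each noise variable is independent of what precedes it. The process need not be a function of the noise. Ortega and Rossmannek [18] use causal solutions of this type for state-space systems and call their existence and uniqueness the stochastic echo state property.

We write $P_{r,x}$ for the law of $(X_v)_{v>r}$ generated by the kernels from given values $x$ of the nodes up to $r$. If $N$ is ancestral, the marginal of $P_{r,x}$ on $N$ depends only on the coordinates of $x$ in $N\cap(r-m,r]$, and every solution restricts to a solution on $N$. A solution is **tail trivial** if $\bigcap_r\sigma(X_v:v\le r)$ is trivial. We write $\mu[f]$ for expectations and $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.

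### 2.2 Separation and splits

The full time graph has an edge $u\to v$ whenever $u\in\mathrm{pa}(v)$. Let $\mathrm{an}(S)$ be the smallest ancestral set containing $S$. A finite path is **connecting given $C$** if all its colliders lie in $\mathrm{an}(C)$ and none of its other nodes lies in $C$. For disjoint sets $A,B,C$, we write $A\perp_d B\mid C$ if no such path joins $A$ to $B$. A solution is **globally Markov** if
$$
A\perp_d B\mid C\quad\Longrightarrow\quad X_A\perp\!\!\!\perp X_B\mid X_C \tag{3}
$$
for all disjoint $A,B,C\subseteq\mathbb Z$. These sets need not be finite or shift-invariant, and any component may be unobserved.

**Definition 2.2.** A **split** is a triple $(L,R,C)$ of disjoint sets such that $N=L\cup R\cup C$ is ancestral and each family $\mathrm{fa}(v)$, $v\in N$, is contained in $L\cup C$ or in $R\cup C$.

**Lemma 2.3.** *If $A\perp_d B\mid C$, there is a split $(L,R,C)$ of $N=\mathrm{an}(A\cup B\cup C)$ with $A\subseteq L$ and $B\subseteq R$.*

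*Proof.* Form the moral graph on $N$, in which two nodes are adjacent if they lie in a common family $\mathrm{fa}(v)$ with $v\in N$. Let $L$ be the set of nodes reachable from $A$ in this graph without visiting $C$, and let $R=N\setminus(L\cup C)$. Families are cliques, so this is a split.

Suppose a moral path avoiding $C$ joins $A$ to $B$. Collect its nodes and, for each of its edges, a node $v$ whose family contains that edge. For each collected node, add a directed path into $A\cup B\cup C$. Call the resulting finite set $F$. In a finite directed acyclic graph, d-separation is equivalent to separation in the moral graph of the ancestors of the three sets [13, Proposition 3.25]. Hence the graph induced on $F$ contains a path from $A\cap F$ to $B\cap F$ that is connecting given $C\cap F$. This path is connecting given $C$ in the full time graph, a contradiction. ∎

## 3 The global Markov property

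Section 3.1 introduces the hypotheses and illustrates them on standard models. Section 3.2 contains the main theorem and the results that delimit it.

### 3.1 Dominated, ergodic, and contractive models

**Definition 3.1.**

(i) A node $v$ is **dominated** if all measures $k_v(\cdot\mid x)$ are absolutely continuous with respect to one $\sigma$-finite measure $\lambda_v$. We take $\lambda_v$ to be a probability measure and also write $k_v$ for a jointly measurable density. In homogeneous models these choices are made shift-invariantly. A model is dominated if all its nodes are.

(ii) A homogeneous model is **ergodic** if it has a stationary solution $\mu$ such that the Markov chain $Y_t=(X_{t-\tau+1},\dots,X_t)$ converges in distribution, from every initial state, to the law of $Y_0$ under $\mu$.

(iii) Suppose each $\mathcal X^i$ has a metric $\rho$ with compact closed balls and a base point $o$. The model (1) is **contractive** if there are $\kappa\in(0,1)$, $M<\infty$, and $a_{vu}\ge0$ with $\sum_u a_{vu}\le\kappa$ such that, for all $v,x,x'$,
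$$
\mathbb E\,\rho\big(f_v(x,\xi_v),f_v(x',\xi_v)\big)\le\sum_{u\in\mathrm{pa}(v)}a_{vu}\,\rho(x_u,x_u'),\qquad \mathbb E\,\rho\big(f_v(o,\xi_v),o\big)\le M. \tag{4}
$$
A set of nodes is **noisy** if there is $M'<\infty$ such that each of its elements $v$ satisfies
$$
\|k_v(\cdot\mid x)-k_v(\cdot\mid x')\|\le M'\sum_{u\in\mathrm{pa}(v)}\rho(x_u,x_u'). \tag{5}
$$
A solution is **tight** if $\lim_{K\to\infty}\limsup_{v\to-\infty}\mu(\rho(X_v,o)>K)=0$.

**Example 3.2 (Discrete networks and nonlinear autoregressions).** Every model with countable state spaces is dominated, including those with deterministic mechanisms or forbidden transitions. So is every model
$$X_v=g_v(X_{\mathrm{pa}(v)})+\sigma_v(X_{\mathrm{pa}(v)})\,\xi_v$$
with measurable $g_v$, measurable $\sigma_v>0$, and noise that has a Lebesgue density. The density may have bounded support. A homogeneous model is ergodic whenever its chain is aperiodic and positive Harris recurrent.

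**Example 3.3 (Recurrent generative networks).** Let
$$H_t^i=\tanh\Big(\sum_j w_{ij}H_{t-1}^j+\sum_j w'_{ij}S_{t-1}^j\Big),\qquad S_t^i=\mathbf 1\big\{\xi_t^i\le(1+e^{-H_t^i})^{-1}\big\},$$
with uniform noise. The hidden nodes are in general not dominated. The model is contractive if $\max_i\sum_j(|w_{ij}|+|w'_{ij}|)<1$, and the outputs $S_t^i$ form a noisy set.

### 3.2 The main result

**Theorem 3.4 (Global Markov theorem).**

*(i) The stationary solution of a dominated ergodic model is globally Markov.*

*(ii) If the state spaces are finite and the model, homogeneous or not, has a unique solution, then that solution is globally Markov.*

*(iii) Let $X_t=\sum_{j=0}^{\tau}\Phi_jX_{t-j}+\xi_t$, where $\Phi_0$ is strictly lower triangular and $\det(I-\sum_j\Phi_jz^j)\ne0$ for $|z|\le1$. Let the edges correspond to the nonzero coefficients. If the $\xi_t^i$ are independent and centered with bounded variances, then the causal moving-average solution is globally Markov.*

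*(iv) A contractive model has exactly one tight solution. It satisfies (3) whenever $C_{\le s}$ is noisy for some $s$.*

Part (iii) removes the restriction to finite sets from [19, Theorem 1]. It allows discrete, singular, and vanishing noise.

The next theorem describes dominated models that are not ergodic. Reweighting by a function of the remote past turns out to be the only way in which (3) can fail.

**Theorem 3.5 (Selection at minus infinity).** *Let $\mu$ be a stationary solution of a homogeneous dominated model, or any solution of a model with finite state spaces. Let $A\perp_d B\mid C$ and $N=\mathrm{an}(A\cup B\cup C)$. There is a solution $\nu$ on $N$ under which $X_A\perp\!\!\!\perp X_B\mid X_C$ and with respect to which $\mu|_N$ has a tail-measurable density. If $\mu$ is tail trivial, then $\mu|_N=\nu(\cdot\mid E)$ for a tail event $E$.*

Without domination, even complete forgetting in bounded time is insufficient.

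**Theorem 3.6 (Failure without densities).** *There is a homogeneous model with $n=6$, $\tau=1$, and state spaces $[0,1)$ that has the following properties.*

*(i) It has exactly one solution, in which $X_t$ is a function of $(\xi_{t-1},\xi_t)$. From any initial state, the recursion agrees with this solution almost surely from the second step on.*

*(ii) There are nodes $a,b$ and a set $C$ with $\{a\}\perp_d\{b\}\mid C$ such that $X_a=X_b$ almost surely, while $X_a$ is uniform and independent of $X_C$.*

This phenomenon requires conditioning on the infinite past, as the following statement shows.

**Proposition 3.7.** *A tail trivial solution of any model satisfies (3) whenever $C$ is bounded below. This applies to every solution in which each $X_v$ is a function of $(\xi_u)_{u\le v}$.*

**Remark 3.8.** Ergodicity and uniqueness in Theorem 3.4 are properties of the model. They cannot be replaced by mixing properties of the solution: Appendix B gives a binary model with a 1-dependent stationary solution that is not globally Markov.

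**Remark 3.9.** Part (ii) has a converse. A finite-state model has a unique solution if and only if every solution of the model formed by two disconnected copies of it is globally Markov.

## 4 Proof of the global Markov theorem

Section 4.1 constructs, from a given solution and a split, a second solution that has the required independence. Section 4.2 verifies the hypothesis of that construction and shows that the two solutions coincide.

For a split $(L,R,C)$ with union $N$, let $\mathcal F_s,\mathcal L_s,\mathcal R_s,\mathcal C_s$ be the $\sigma$-algebras generated by the coordinates up to $s$ in $N$, $L\cup C$, $R\cup C$, and $C$, respectively. We need two known facts, whose short proofs we include. The first says that public discussion creates no conditional dependence [1, 16]. The second appears in [14].

**Lemma 4.1.** *Suppose a measure on $\mathcal X_N$ follows the model after $s$ and satisfies $\mathcal L_s\perp\!\!\!\perp\mathcal R_s\mid\mathcal C_s$. Then the same relation holds at every later index, and $X_L\perp\!\!\!\perp X_R\mid X_C$.*

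*Proof.* Assume the relation at $v-1\ge s$. If $v\notin N$, nothing changes. Otherwise we may assume by symmetry that $\mathrm{fa}(v)\subseteq L\cup C$. Then $X_v\perp\!\!\!\perp\mathcal R_{v-1}\mid\mathcal L_{v-1}$, and hence $\mathcal L_v\perp\!\!\!\perp\mathcal R_{v-1}\mid\mathcal C_{v-1}$. Since $\mathcal C_{v-1}\subseteq\mathcal C_v\subseteq\mathcal L_v$ and $\mathcal R_v=\mathcal R_{v-1}\vee\mathcal C_v$, the relation at $v$ follows.

For bounded cylinder functions $f(X_L)$ and $g(X_R)$, we therefore have $\mathbb E[fg\mid\mathcal C_v]=\mathbb E[f\mid\mathcal C_v]\,\mathbb E[g\mid\mathcal C_v]$ for all large $v$. Martingale convergence gives the last claim. ∎

Moving $N_{\le r}$ into $C$ produces another split, for which the hypothesis of the lemma is trivial at $r$. Thus every solution satisfies
$$
\mathcal L_s\perp\!\!\!\perp\mathcal R_s\mid\mathcal F_r\vee\mathcal C_s,\qquad r\le s. \tag{6}
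$$

**Lemma 4.2.** *The relation $X_L\perp\!\!\!\perp X_R\mid X_C$ is preserved under limits in total variation.*

*Proof.* For a $[0,1]$-valued function $f(X_L)$, put
$$\Delta_f(\nu)=\inf_g\sup_h|\nu[(f-g)h]|,$$
where $g(X_C)$ takes values in $[0,1]$ and $h(X_R,X_C)$ in $[-1,1]$. This is the $L^1(\nu)$-distance from $\nu[f\mid X_R,X_C]$ to the functions of $X_C$. The relation holds if and only if $\Delta_f(\nu)=0$ for all $f$, and $|\Delta_f(\nu)-\Delta_f(\nu')|\le2\|\nu-\nu'\|$. ∎

### 4.1 Conditionally independent solutions in an abstract framework

Fix a split and a solution $\mu$ on $N$. This subsection uses neither homogeneity nor the bound on the lag.

For each $s$, define a measure $\nu_s$ on $\mathcal X_N$ as follows. On $\mathcal F_s$, it is the measure that agrees with $\mu$ on $\mathcal L_s$ and on $\mathcal R_s$ and makes these two conditionally independent given $\mathcal C_s$. After $s$, it follows the model.

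Our hypothesis limits what the past can reveal about the future of $X_C$. It is a variant of the approximate max-information of [6].

**Definition 4.3.** The set $C$ has **bounded max-information** if its nodes are dominated and for every $\varepsilon>0$ there is $K<\infty$ with the following property. For all $r<s$, with $S=C\cap(r,s]$, there is a probability measure $q\ll\bigotimes_{u\in S}\lambda_u$ such that
$$
\mu\big((X_{N_{\le r}},X_S)\in E\big)\le\varepsilon+K\,\big(\mu|_{\mathcal F_r}\otimes q\big)(E)\quad\text{for all measurable }E. \tag{7}
$$

**Theorem 4.4.** *If $C$ has bounded max-information, then $\nu_s$ converges in total variation, as $s\to-\infty$, to a solution $\nu$ on $N$. Under $\nu$ we have $X_L\perp\!\!\!\perp X_R\mid X_C$. Moreover, the total variation distance between the laws of $X_{\mathrm{fa}(v)}$ under $\nu$ and under $\mu$ tends to zero as $v\to-\infty$ in $N$.*

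*Proof.* Let $u\in C$, and let $\mathcal G\subseteq\mathcal F_{u-1}$ be generated by a set of coordinates. Write $p_u(\cdot\mid\mathcal G)$ for the conditional $\lambda_u$-density of $X_u$ given $\mathcal G$ under $\mu$. It is obtained by integrating $k_u$ against a regular conditional law of the parents. Put $p_u[\mathcal G]=p_u(X_u\mid\mathcal G)$, which lies in $(0,\infty)$ $\mu$-almost surely. Any $\mathcal G$-measurable random probability density $g$ satisfies
$$
\mu\big[\,g(X_u)/p_u[\mathcal G]\;\big|\;\mathcal G\,\big]\le1. \tag{8}
$$

Partition $C=C^L\cup C^R$ so that $\mathrm{fa}(u)\subseteq L\cup C$ for $u\in C^L$ and $\mathrm{fa}(u)\subseteq R\cup C$ for $u\in C^R$. Define
$$
\ell_u=\frac{p_u[\mathcal R_{u-1}]}{p_u[\mathcal C_{u-1}]}\quad(u\in C^L),\qquad
\ell_u=\frac{p_u[\mathcal L_{u-1}]}{p_u[\mathcal C_{u-1}]}\quad(u\in C^R),
$$
with value zero wherever the quotient is undefined or infinite. So $\ell_u$ measures how much the side that does not generate $X_u$ helps to predict it. For $r<s$, let
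$$
\Lambda_{r,s}=\prod_{u\in C^L\cap(r,s]}\ell_u,\qquad\Lambda'_{r,s}=\prod_{u\in C^R\cap(r,s]}\ell_u.
$$
The first product is $\mathcal R_s$-measurable and the second is $\mathcal L_s$-measurable.

*Step 1: $d\nu_s/d\nu_r=\Lambda_{r,s}\Lambda'_{r,s}$.* It suffices to compare $\nu_u$ with $\nu_{u-1}$ on $\mathcal F_u$, since both follow the model after $u$. They coincide if $u\notin N$. Let $u\in L\cup C^L$, the other case being symmetric. Denote the coordinates before $u$ by $(x_L,x_R,x_C)$.

Under both measures, $(x_L,x_C,x_u)$ has the same law as under $\mu$. Under $\nu_{u-1}$, the conditional law of $x_R$ given this triple is $\mu(dx_R\mid x_C)$. Under $\nu_u$ it is the same if $u\in L$. If $u\in C^L$, Bayes' formula shows that it is
$$
\mu(dx_R\mid x_C,x_u)=\frac{p_u(x_u\mid x_R,x_C)}{p_u(x_u\mid x_C)}\,\mu(dx_R\mid x_C).
$$
Thus $d\nu_u/d\nu_{u-1}$ equals $\ell_u$ for $u\in C$ and equals one otherwise.

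*Step 2: the variables $\Lambda_{r,s}$, $r<s$, are bounded in $\mu$-probability.* Let $S=C\cap(r,s]$ and
$$
J_{r,s}=\prod_{u\in S}\frac{p_u[\mathcal F_r\vee\mathcal C_{u-1}]}{p_u[\mathcal C_{u-1}]}=\frac{p(X_S\mid\mathcal F_r)}{p(X_S\mid\mathcal C_r)},
$$
where $p$ denotes joint conditional densities. Take $\varepsilon,K,q$ as in (7), identify $q$ with its density, and let $T>0$. The event $\{p(X_S\mid\mathcal F_r)>Tq(X_S)\}$ has measure at most $1/T$ under $\mu|_{\mathcal F_r}\otimes q$. The event $\{q(X_S)>Tp(X_S\mid\mathcal C_r)\}$ has $\mu$-measure at most $1/T$. Hence
$$\mu(J_{r,s}>T^2)\le\varepsilon+(K+1)/T,$$
and the $J_{r,s}$ are bounded in probability.

For $u\in C^L\cap S$, the parents of $u$ are $\mathcal L_{u-1}$-measurable. By (6), we obtain $p_u[\mathcal F_r\vee\mathcal R_{u-1}]=p_u[\mathcal F_r\vee\mathcal C_{u-1}]$ almost surely. Therefore
$$
\Lambda_{r,s}=J_{r,s}\cdot\prod_{u\in C^L\cap S}\frac{p_u[\mathcal R_{u-1}]}{p_u[\mathcal F_r\vee\mathcal R_{u-1}]}\cdot\prod_{u\in C^R\cap S}\frac{p_u[\mathcal C_{u-1}]}{p_u[\mathcal F_r\vee\mathcal C_{u-1}]}.
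$$
Each of the two products has expectation at most one. This follows from (8), applied successively along the filtrations $(\mathcal F_r\vee\mathcal R_u)_u$ and $(\mathcal F_r\vee\mathcal C_u)_u$, respectively. All three factors are thus bounded in probability.

*Step 3: $\Lambda_{r,s}\to1$ in $\mu$-probability as $s\to-\infty$, uniformly in $r<s$.* We use predictable Hellinger sums, as in [11]. For $u\in C^L$, put
$$h_u=-\log\mu[\ell_u^{-1/2}\mid\mathcal R_{u-1}].$$
By (8), $\mu[\ell_u^{-1}\mid\mathcal R_{u-1}]\le1$, so $h_u\in[0,\infty)$. The variable $\Lambda_{r,s}^{-1/2}\exp\big(\sum_{u\in C^L\cap(r,s]}h_u\big)$ has expectation one. Together with Step 2, this shows that the sums in the exponent are bounded in probability. By monotonicity,
$$\eta_s=\sum_{u\in C^L,\ u\le s}h_u$$
is almost surely finite. Consequently, $\eta_s\to0$ almost surely as $s\to-\infty$.

Fix $\delta>0$. Let $\Gamma$ be the product of $\ell_u^{-1/2}$ over those $u\in C^L\cap(r,s]$ for which $\eta_u\le\delta$. The event $\{\eta_u\le\delta\}$ belongs to $\mathcal R_{u-1}$, so
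$$
\mu[\Gamma^2]\le1,\qquad\mu\Big[\Gamma\exp\Big(\sum_{u\in C^L\cap(r,s]}h_u\mathbf 1\{\eta_u\le\delta\}\Big)\Big]=1.
$$
The exponent is at most $\delta$. Hence $\mu[\Gamma]\ge e^{-\delta}$ and $\mu[(\Gamma-1)^2]\le2\delta$. On $\{\eta_s\le\delta\}$ we have $\Gamma=\Lambda_{r,s}^{-1/2}$. For every $\theta>0$, it follows that
$$
\sup_{r<s}\mu\big(|\Lambda_{r,s}^{-1/2}-1|>\theta\big)\le\mu(\eta_s>\delta)+2\delta/\theta^2.
$$
Let first $s\to-\infty$ and then $\delta\to0$. By symmetry, Steps 2 and 3 also hold for $\Lambda'_{r,s}$.

*Step 4: the limit.* The measure $\nu_s$ agrees with $\mu$ on $\mathcal R_s$ and on $\mathcal L_s$. Each of $\Lambda_{r,s}$ and $\Lambda'_{r,s}$ therefore has the same law under $\nu_s$ as under $\mu$. By Steps 1 and 3,
$$
\sup_{r<s}\|\nu_s-\nu_r\|=\sup_{r<s}\nu_s\Big[\Big(1-\frac1{\Lambda_{r,s}\Lambda'_{r,s}}\Big)^{+}\Big]\longrightarrow0\qquad(s\to-\infty).
$$
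Hence $\nu_s$ converges in total variation to a probability measure $\nu$.

Let $v\in N$, let $g$ be bounded and $\mathcal F_{v-1}$-measurable, and let $E\subseteq\mathcal X_v$ be measurable. The function $g\cdot(\mathbf 1_E(X_v)-k_v(E\mid X_{\mathrm{pa}(v)}))$ has mean zero under $\nu_s$ for all $s<v$, and hence under $\nu$. So $\nu$ is a solution. The conditional independence holds under each $\nu_s$ by Lemma 4.1 and under $\nu$ by Lemma 4.2. Finally, $X_{\mathrm{fa}(v)}$ is measurable with respect to $\mathcal L_v$ or $\mathcal R_v$. It thus has the same law under $\nu_v$ as under $\mu$, and $\|\nu-\nu_v\|\to0$. ∎

### 4.2 Proof of the main result

We first verify bounded max-information for dominated models. Given a solution $\mu$ on $N$, let $Q_r$ be the measure that agrees with $\mu$ on $\mathcal F_r$, draws the nodes $v\in N\cap(r,r+m]$ independently from $\lambda_v$, and follows the model after $r+m$. Then
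$$
\frac{d\mu}{dQ_r}=D_r:=\prod_{v\in N\cap(r,r+m]}k_v(X_v\mid X_{\mathrm{pa}(v)}). \tag{9}
$$

**Lemma 4.5.** *Let $\mu$ be a stationary solution of a homogeneous dominated model, or any solution of a model with finite state spaces. For every split, the variables $D_r$ are bounded in $\mu$-probability and $C$ has bounded max-information.*

*Proof.* In the stationary case, the factors in (9) are finite and have at most $n$ different laws. In the finite case, take $\lambda_v$ uniform, so that they are bounded by $\max_i|\mathcal X^i|$. This proves the first claim.

Under $Q_r$, the nodes after $r$ are independent of $\mathcal F_r$, because no node after $r+m$ has a parent in $(-\infty,r]$. Since $\mu(E)\le\mu(D_r>K)+KQ_r(E)$, inequality (7) holds with $q$ the law of $X_S$ under $Q_r$. ∎

The next two lemmas identify the limit in Theorem 4.4. They are stated for solutions on an ancestral set, which a priori need not extend to the whole graph.

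**Lemma 4.6.** *Let $\mu$ be the stationary solution of a dominated ergodic model. Let $\nu$ be a solution on an ancestral set $N$ such that the total variation distance between the laws of $X_{\mathrm{fa}(v)}$ under $\nu$ and $\mu$ tends to zero as $v\to-\infty$ in $N$. Then $\nu=\mu|_N$.*

*Proof.* Let $\lambda$ be the product of the reference measures on the state space of $Y_t$. Let $\gamma_t$ be the law of $Y_t$ under $\nu$, with the coordinates outside $N$ filled in by independent samples from their reference measures.

Under $\nu$, the conditional density of the coordinates of $Y_t$ in $N$, given the earlier nodes, is a product of at most $m$ factors $k_v(X_v\mid X_{\mathrm{pa}(v)})$. Each factor is a function of one family. Given $\varepsilon>0$, the hypothesis and the stationarity of $\mu$ therefore provide $K$ such that this product exceeds $K$ with $\nu$-probability at most $\varepsilon$ for all sufficiently negative $t$. For those $t$,
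$$
\gamma_t(E)\le\varepsilon+K\lambda(E)\quad\text{for all measurable }E. \tag{10}
$$

Fix $t$ and a continuous $[0,1]$-valued function $f$ of $Y_t$ that involves only nodes in $N$. Let $P$ be the transition kernel of the chain. Since $N$ is ancestral, $\nu[f]=\gamma_{t-j}[P^jf]$ for all $j\ge1$. Integrating (10) over level sets gives, for large $j$,
$$
|\nu[f]-\mu[f]|\le\varepsilon+K\int\big|P^jf-\mu[f]\big|\,d\lambda.
$$
The integral tends to zero by ergodicity and bounded convergence. Thus the coordinates of $Y_t$ in $N$ have the same law under $\nu$ and $\mu$. This law determines the law of all later nodes in $N$, and $t$ is arbitrary. ∎

**Lemma 4.7.** *Suppose a finite-state model has a unique solution $\mu$. Then $\sup_x|P_{r,x}[f]-\mu[f]|\to0$ as $r\to-\infty$ for every cylinder function $f$. Moreover, $\mu|_N$ is the only solution on any ancestral set $N$.*

*Proof.* Let $r_j\to-\infty$ and let the $x_j$ be arbitrary. The measures $\delta_{x_j}\otimes P_{r_j,x_j}$ live on a compact space. The identities that define a solution involve only cylinder functions, so every weak limit point is a solution and equals $\mu$. This proves the first claim. For a solution $\nu$ on $N$ and a cylinder function $f$ on $N$, the number $\nu[f]$ is an average of values $P_{r,x}[f]$, which proves the second. ∎

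We turn to contractive models. Contraction in mean is a standard route to existence and uniqueness [4, 18]. The coupling in the second half of the next proof, which tries to keep the observed coordinates equal, is of the kind used for observation-driven models in [5].

**Lemma 4.8.** *A contractive model has a solution $\mu$ with $\sup_v\mu[\rho(X_v,o)]\le M/(1-\kappa)$, and $\mu|_N$ is the only tight solution on any ancestral set $N$. If the set $C$ in a split is noisy, it has bounded max-information under $\mu$.*

*Proof.* We repeatedly use the following consequence of induction. If $e_v\le\delta$ for $r-m<v\le r$ and $e_v\le\sum_ua_{vu}e_u$ for $v>r$, then
$$
e_v\le\delta\,\kappa^{\lceil(v-r)/m\rceil}\qquad(v>r-m). \tag{11}
$$

Let $X^{(r)}$ equal $o$ up to $r$ and obey (1) afterwards. By (4) and induction, $\mathbb E\rho(X_v^{(r)},o)\le M/(1-\kappa)$. For $r'<r$, apply (11) to $e_v=\mathbb E\rho(X_v^{(r)},X_v^{(r')})$. It shows that $X_v^{(r)}$ converges in mean, as $r\to-\infty$, to a function $X_v$ of $(\xi_u)_{u\le v}$. By (4), the limit satisfies (1). Its law $\mu$ is a solution with the stated moment bound.

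Next, run the model from $x$ and from $o$ with the same noise. For a bounded Lipschitz cylinder function $f$, (11) shows that $P_{r,x}[f]-P_{r,o}[f]\to0$ as $r\to-\infty$, uniformly over those $x$ whose coordinates in $(r-m,r]$ lie within a fixed distance of $o$. If $f$ involves only nodes in $N$, every tight solution $\nu$ on $N$ therefore satisfies $\nu[f]=\lim_rP_{r,o}[f]=\mu[f]$.

Now let $C$ be noisy. By (5), a node $v\in C$ is dominated by $\sum_j2^{-j}k_v(\cdot\mid x^j)$ for any dense sequence $(x^j)$. Suppose that $\rho(x_u,x_u')\le\delta$ for $r-m<u\le r$. Couple $X\sim P_{r,x}$ and $X'\sim P_{r,x'}$ node by node, using common noise outside $C$ and a maximal coupling in $C$. Let $E_v$ be the event that $X$ and $X'$ agree on $C\cap(r,v]$, and put $e_v=\mathbb E[\mathbf 1_{E_v}\rho(X_v,X_v')]$.

For $v>r$ we have $e_v=0$ if $v\in C$, and $e_v\le\sum_ua_{vu}e_u$ otherwise. So (11) applies. For $v\in C$, (5) gives $\mathbb P(E_{v-1}\setminus E_v)\le M'\sum_{u\in\mathrm{pa}(v)}e_u$. Summing over $v$, the marginals of $P_{r,x}$ and $P_{r,x'}$ on $C$ are within total variation distance $M'm^2\delta/(1-\kappa)$.

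Given $\varepsilon>0$, choose $\delta$ so that this bound is at most $\varepsilon/2$. By the moment bound, the nodes in $(r-m,r]$ lie in a product of closed balls of fixed radius with probability at least $1-\varepsilon/2$. This product has a $\delta$-net $x^1,\dots,x^K$ in the maximum metric, with $K$ independent of $r$. Let $q$ be the marginal on $S$ of $K^{-1}\sum_jP_{r,x^j}$. For $x$ in the product of balls, $P_{r,x}(X_S\in F)\le\varepsilon/2+Kq(F)$ for all $F$. Integrating over $x$ gives (7). ∎

*Proof of Theorem 3.4.* By Lemma 2.3, it suffices to prove $X_L\perp\!\!\!\perp X_R\mid X_C$ for a split $(L,R,C)$.

*(i) and (ii).* Lemma 4.5 allows us to apply Theorem 4.4. The resulting solution $\nu$ has the required independence. It equals $\mu|_N$ by Lemma 4.6 in case (i) and by Lemma 4.7 in case (ii).

*(iii).* We transfer the Gaussian case to arbitrary noise. Let $(e_v)$ be the standard basis of $\ell^2(N)$, and let $T\alpha=\sum_v\alpha(v)\xi_v$. This is a bounded operator from $\ell^2(N)$ to $L^2$. By stability, and because $N$ is ancestral, $X_v=T\alpha_v$ for $v\in N$, with vectors $\alpha_v$ that do not depend on the noise law. The structural equation at $v$ gives
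$$
e_v\in\operatorname{span}\{\alpha_u:u\in\mathrm{fa}(v)\}. \tag{12}
$$
Let $V$ be the closed span of $\{\alpha_u:u\in C\}$ and $\Pi$ the orthogonal projection onto $V^\perp$. With $C^L$ and $C^R$ as in Section 4.1, put $\mathcal H_L=\ell^2(L\cup C^L)$ and $\mathcal H_R=\ell^2(R\cup C^R)$.

With standard Gaussian noise, the model is dominated and ergodic. The conditional covariance of $X_u$ and $X_v$ given $X_C$ is then $\langle\Pi\alpha_u,\alpha_v\rangle$. By (i), it vanishes for $u\in L\cup C$ and $v\in R\cup C$. By (12), $\Pi\alpha_u$ is therefore orthogonal to $\mathcal H_R$, that is, $\Pi\alpha_u\in\mathcal H_L$ for all $u\in L\cup C$. A second use of (12) gives $\Pi\mathcal H_L\subseteq\mathcal H_L$. The same holds on the right side, and hence
$$V=(V\cap\mathcal H_L)\oplus(V\cap\mathcal H_R).$$

These are statements about the coefficients only, so we may return to the given noise. Let $\mathcal N_L$ and $\mathcal N_R$ be the independent $\sigma$-algebras generated by the noise in $L\cup C^L$ and in $R\cup C^R$. By continuity of $T$, up to null sets,
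$$\sigma(X_C)=\sigma(TV)=\sigma\big(T(V\cap\mathcal H_L)\big)\vee\sigma\big(T(V\cap\mathcal H_R)\big).$$
This is the join of a sub-$\sigma$-algebra of $\mathcal N_L$ and one of $\mathcal N_R$, so $\mathcal N_L\perp\!\!\!\perp\mathcal N_R\mid X_C$. For $u\in L$, the variable $X_u=T\Pi\alpha_u+T(I-\Pi)\alpha_u$ is measurable with respect to $\mathcal N_L\vee\sigma(X_C)$. The analogous statement holds for $u\in R$, and the claim follows.

*(iv).* Existence and uniqueness are contained in Lemma 4.8. Choose $s$ such that $C_{\le s}$ is noisy. By the same lemma, Theorem 4.4 applies to the split $(L_{\le s},R_{\le s},C_{\le s})$. The last assertion of that theorem shows that $\nu$ is tight, so $\nu$ is the restriction of $\mu$. Thus $\mathcal L_s\perp\!\!\!\perp\mathcal R_s\mid\mathcal C_s$ under $\mu$, and Lemma 4.1 finishes the proof. ∎

## 5 Conclusion

In ergodic time series models with densities, d-separation may be applied to the full time graph with arbitrary conditioning sets. The same is true of finite-state models with a unique solution and of stable linear models. The exchange identity (2) is not needed. On the other hand, no rate of forgetting guarantees the property for general measurable mechanisms, although tail triviality always suffices for finite conditioning sets.

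One case is left open. We do not know whether the noise condition (5) can be removed from Theorem 3.4(iv). It is unnecessary for the linear models of part (iii), and the counterexample of Theorem 3.6 uses discontinuous mechanisms.

## Appendix A. Selection at minus infinity

*Proof of Theorem 3.5.* Take the split from Lemma 2.3 and restrict $\mu$ to $N$. Let $\nu$ be the solution given by Lemma 4.5 and Theorem 4.4. We first show that $\mu\ll\nu$.

Fix $r<s$, and put
$$\mathcal G_L=\mathcal C_s\vee\sigma(X_{L\cap(r,s]}),\qquad\mathcal G_R=\mathcal C_s\vee\sigma(X_{R\cap(r,s]}),\qquad\mathcal G=\mathcal G_L\vee\mathcal G_R.$$
Under $Q_r$, the nodes after $r$ are independent of $\mathcal F_r$ and form a model of their own, in which the nodes up to $r+m$ have no parents. Lemma 4.1 applied to that model gives $\mathcal G_L\perp\!\!\!\perp\mathcal G_R\mid\mathcal C_s$ under $Q_r$.

Let $D_G,D_L,D_R,D_C$ be the $Q_r$-conditional expectations of $D_r$ given $\mathcal G,\mathcal G_L,\mathcal G_R,\mathcal C_s$. The measure with $Q_r$-density $\mathbf 1\{D_C>0\}D_LD_R/D_C$ agrees with $\mu$ on $\mathcal G_L$ and on $\mathcal G_R$ and makes them conditionally independent given $\mathcal C_s$. It therefore equals $\nu_s$ on $\mathcal G$. Consequently, $\mu$-almost surely,
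$$
\frac{d\mu|_{\mathcal G}}{d\nu_s|_{\mathcal G}}=D_r\cdot\frac{D_G}{D_r}\cdot\frac{D_C}{D_L}\cdot\frac1{D_R}.
$$
The first factor is bounded in probability by Lemma 4.5. Each of the others has $\mu$-expectation at most one. For every $\varepsilon>0$, there is thus a $K$, independent of $r$ and $s$, such that
$$
\mu(F)\le\varepsilon+K\nu_s(F)\qquad(F\in\mathcal G). \tag{13}
$$
As $r\to-\infty$, the $\sigma$-algebras $\mathcal G$ increase and generate $\mathcal F_s$, so (13) extends to $\mathcal F_s$. It then extends to all events, because $\mu$ and $\nu_s$ have the same conditional law given $\mathcal F_s$. Letting $s\to-\infty$ gives (13) with $\nu$ in place of $\nu_s$. Since $\varepsilon$ is arbitrary, $\mu\ll\nu$.

Both measures are solutions, so for each $s$ the density $w_s$ of $\mu$ with respect to $\nu$ on $\mathcal F_s$ is also a density on the whole space. Hence $w=\limsup_{s\to-\infty}w_s$ is a tail-measurable density. If $\mu$ is tail trivial, there is a constant $c$ such that $E=\{w=c\}$ has $\mu$-measure one. Then $\mu(F)=c\,\nu(F\cap E)$ for all $F$, so $\mu=\nu(\cdot\mid E)$. ∎

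## Appendix B. Necessity of the hypotheses

### B.1 Necessity of domination

Two parties hold keys $U$ and $W$. They compare public random hashes of their keys, in the manner of universal hashing [23]. If the hashes agree, half of the old key serves as a one-time pad for a fresh key. Otherwise the fresh key is sent in the clear. The key is never exhausted, because half the digits of a real number suffice to encrypt a whole one.

*Proof of Theorem 3.6.* Let $\psi=(\psi_1,\psi_2):[0,1)\to[0,1)^2$ be a Borel map that sends the uniform law to the uniform law, for instance by separating odd and even binary digits. Let $\Theta_t$ and $U_t$ be parentless and uniform. With all sums taken modulo one, set
$$
\begin{aligned}
G_t&=\psi_2(U_{t-1})+\Theta_t\,\psi_1(U_{t-1}),&\qquad Z_t&=U_t+\mathbf 1\{G_t=H_t\}\,\psi_1(U_{t-1}),\\
H_t&=\psi_2(W_{t-1})+\Theta_t\,\psi_1(W_{t-1}),& W_t&=Z_t-\mathbf 1\{G_t=H_t\}\,\psi_1(W_{t-1}).
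\end{aligned}
$$
The components are ordered $\Theta,U,G,H,Z,W$. The parents of a node are the variables in its equation.

(i) Fix any values of $U_{t-1}$ and $W_{t-1}$. If their images under $\psi_1$ agree, then $W_t=U_t$. If not, $G_t=H_t$ holds for only finitely many values of $\Theta_t$. The indicator then vanishes almost surely, and again $W_t=U_t$. So the keys agree after one step from any initial state. From the second step on,
$$
W_t=U_t,\qquad G_t=H_t=\psi_2(U_{t-1})+\Theta_t\psi_1(U_{t-1}),\qquad Z_t=U_t+\psi_1(U_{t-1}). \tag{14}
$$
Under every solution, the variables $\Theta_t,U_t$, $t\in\mathbb Z$, are independent and uniform, and (14) holds at all times. Conversely, (14) defines a solution.

(ii) Let $a$ and $b$ be the nodes of $U_0$ and $W_0$. Let $C$ consist of all $\Theta$-, $G$-, $H$-, and $Z$-nodes at times $t\le0$.

Suppose a path from $a$ to $b$ is connecting given $C$. Each of its nodes is an ancestor of $a$, of $b$, or of $C$, so it stays at times $t\le0$. Its nodes in $C$ are colliders, so no two of them are consecutive. No edge joins a $U$-node to a $W$-node. The path must therefore contain a node of $C$ with both a $U$-parent and a $W$-parent. There is no such node, and hence $\{a\}\perp_d\{b\}\mid C$.

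Write $O_t=(\Theta_t,G_t,H_t,Z_t)$ and fix $t_0<0$. We show by induction on $t\ge t_0$ that $U_t$ is independent of $(O_{t_0+1},\dots,O_t)$. This is trivial for $t=t_0$. If it holds at $t-1$, then the vector $(\psi_1(U_{t-1}),\psi_2(U_{t-1}),\Theta_t,U_t)$ is uniform on $[0,1)^4$ and independent of $(O_{t_0+1},\dots,O_{t-1})$. The map
$$(y_1,y_2,\theta,y)\mapsto(y+y_1,\;y_2+\theta y_1,\;\theta,\;y)\pmod 1$$
preserves the uniform law, since it rotates first the second coordinate and then the first. So $(Z_t,G_t,\Theta_t,U_t)$ is also uniform and independent of these earlier variables. As $H_t=G_t$, the claim holds at $t$. Taking $t=0$ and letting $t_0\to-\infty$ shows that $U_0=W_0$ is independent of $X_C$. ∎

### B.2 Necessity of uniqueness

This example verifies Remark 3.8. Let the $U_t$ be independent fair bits, and set
$$Z_t=U_t+U_{t-1},\qquad W_t=W_{t-1}+Z_t\pmod 2.$$
The choice $W=U$ gives a stationary 1-dependent solution $\mu$. Let $C$ be the set of $Z$-nodes at times $t\le0$. By the path argument above, $C$ d-separates the nodes of $U_0$ and $W_0$. Flipping all the $U_t$ preserves their law and leaves $Z$ unchanged, so $U_0=W_0$ is a fair bit independent of $X_C$. Thus (3) fails.

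In Theorem 3.5, the measure $\nu$ is here the equal mixture of the solutions $W=U$ and $W=U+1$, and $E$ is the event that $W_t=U_t$ for all sufficiently negative $t$.

## Appendix C. Remaining proofs

*Proof of Proposition 3.7.* Take the split from Lemma 2.3 and choose $s$ below all nodes of $C$. Then $\mathcal C_s$ is trivial, and (6) says that $\mathcal L_s\perp\!\!\!\perp\mathcal R_s\mid\mathcal F_r$ for all $r\le s$. By reverse martingale convergence and tail triviality, $\mathcal L_s$ and $\mathcal R_s$ are independent. Lemma 4.1 gives (3). The last assertion follows from Kolmogorov's zero-one law. ∎

*Proof of Remark 3.9.* Solutions exist by the compactness argument in Lemma 4.7. If the solution $\mu$ is unique, the uniform convergence in that lemma shows that $\mu\otimes\mu$ is the only solution of the doubled model. It is globally Markov by Theorem 3.4(ii).

Conversely, let $\mu_1$ and $\mu_2$ be solutions with $\mu_1[f]\ne\mu_2[f]$ for a cylinder function $f$. Then $\frac12(\mu_1\otimes\mu_1+\mu_2\otimes\mu_2)$ solves the doubled model. The two copies are d-separated by the empty set, but the values of $f$ on them have covariance $(\mu_1[f]-\mu_2[f])^2/4>0$. ∎
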